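# A Short Proof That Naive Exploration Is Optimal for Online LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchowitz and Foster (2020) showed that the optimal regret for controlling an unknown linear system with quadratic costs is $\widetilde\Theta(\sqrt{d_u^2d_xT})$, and that certainty equivalence with injected noise attains it. We give short proofs of both their lower bound and their upper bound. The results remain non-asymptotic, require no controllability, and lose nothing in their dependence on the system. The lower bound uses neither perturbation theory nor an estimator of the optimal controller. For the upper bound, one exact matrix identity replaces the self-bounding ODE method, and a rank bound replaces the two-scale analysis of least squares.

## 1 Introduction

The linear quadratic regulator (LQR) is one of the few continuous reinforcement learning problems whose optimal regret is known in terms of both horizon and dimension. The answer, due to Simchowitz and Foster (2020; henceforth SF), comes from a simple tradeoff between exploring and exploiting. Its proof is long. It passes through differential inequalities for the Riccati equation, second derivatives of the optimal controller, and a regression analysis with two scales of excitation. We ask:

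> *How much of this machinery does the theorem need?*

**Online LQR.** A learner chooses inputs $u_t\in\mathbb R^{d_u}$ and observes states $x_t\in\mathbb R^{d_x}$ that obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\qquad w_t\overset{\rm iid}\sim\mathcal N(0,I).$$
The matrix $\Theta=[A\ B]$ is unknown, and the cost $c(x,u)=x^\top Qx+\|u\|^2$ is known. Let $J_\Theta[K]$ be the long-run average cost of the feedback $u=Kx$, and let $J^\star_\Theta$ be its minimum over $K$. Then
$$\mathrm{Regret}_T=\sum_{t=1}^Tc(x_t,u_t)-TJ^\star_\Theta .$$

### 1.1 Contributions

We reprove the three main theorems of SF, keeping their numbering.

**Theorem 1 (informal).** *Near any non-degenerate system, every learner has worst-case expected regret $\Omega(\sqrt{d_u^2d_xT})$.*

**Theorem 2 (informal).** *On any stabilizable system, certainty equivalence with decaying input noise has regret $\widetilde O(\sqrt{d_u^2d_xT}+(d_x+d_u)^2)$.*

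**Theorem 3 (informal).** *A small model error $\Delta$ increases the average cost by at most $53\|P\|^6\|\Delta\|_F^2$, where $P$ solves the Riccati equation.*

The rates and the algorithm are those of SF, up to three repairs to the pseudocode listed in Section 5. Our contribution is the proofs.

### 1.2 Our Approach

Both regret bounds measure all trajectories against a single value function and a single closed loop.

For the lower bound, we draw a random system on which the nominal optimal controller behaves exactly as it does on the nominal system. The usual argument shows that a good learner must estimate the new optimal controller, so it must track how that controller varies. We never compute it. We show instead that no learner beats the *nominal* controller by more than a constant on average, while an informed controller beats it by order $\sqrt{d_u^2d_xT}$. Both facts come from one quadratic identity.

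For the upper bound, three observations suffice.

1. The difference of two Riccati solutions satisfies an exact linear equation whose linear part is a contraction.
2. A small-gain comparison with the optimal trajectory handles all epochs at once, so switching between controllers needs no separate analysis.
3. Regression on the state and the *standardized exploration noise* has only one scale. The optimal dimension dependence then follows because the error in $B$ has rank at most $\min(d_x,d_u)$.

**Related Work.** The closest work is SF, from which we take the family of indistinguishable systems and the use of random signs. The underlying obstruction goes back to Polderman (1986). The one-sign-at-a-time information bound follows Assouad (1983) and Arias-Castro et al. (2013).

Ziemann and Sandberg (2025) prove lower bounds through the van Trees inequality, with refined system-dependent constants that we do not pursue. Liu (2026) extends that approach to classify structured models. Both reduce control to estimating the optimal gain and use its derivative. Two-point arguments give $\Omega(\sqrt T)$ for particular low-dimensional families (Cassel et al., 2020; Vignola et al., 2026). Our informed controller is a damped policy improvement step (Hewer, 1971; Fazel et al., 2018).

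Mania et al. (2019) proved $\widetilde O(\sqrt T)$ regret for certainty equivalence, and Jedra and Proutiere (2022) obtained bounds in expectation. Changes of regressors related to ours appear in the latter paper and in Wang and Janson (2021). Telescoping the true value function is standard (e.g., Lu and Mo, 2023). So are the small-gain argument (Zames, 1966) and covariance lower bounds from anti-concentration and a net (Simchowitz et al., 2018).

Riccati perturbation bounds have also been proved by fixed-point methods (Konstantinov et al., 1993; Mania et al., 2019) and in the frequency domain (Newton et al., 2026). Our identity (3.1) is a two-system form of the classical formula for the difference of two Riccati solutions (see Lancaster and Rodman, 1995).

### 1.3 Organization

Section 2 states the regret bounds. Section 3 proves the perturbation bound, Section 4 the lower bound, and Section 5 the upper bound. Section 4 does not use Section 3.

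### 1.4 Preliminaries

**Assumptions and notation.** As in SF, $(A,B)$ is stabilizable, $Q\succeq I$, and learners may be randomized. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_P^2=x^\top Px$, and $\sigma_m(\cdot)$ for the $m$-th largest singular value. A statement about $\|\cdot\|_\circ$ holds for both the operator and the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**The Riccati equation.** Classical LQR theory (Bertsekas, 2005) provides a unique $P\succeq0$ satisfying $P=Q+A^\top PL$, where
$$H=I+B^\top PB,\qquad K=-H^{-1}B^\top PA,\qquad L=A+BK .$$
The gain $K$ is optimal and $J^\star_\Theta=\operatorname{tr}P$. Put
$$p=\|P\|,\quad h=\|H\|,\quad \gamma=2p^{3/2},\quad \Psi=\max(1,\|B\|),\quad d=d_x+d_u .$$
Rearranging the definitions and completing the square give
$$K=-B^\top PL,\qquad P=Q+K^\top K+L^\top PL,\tag{1.1}$$
$$c(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2 .\tag{1.2}$$
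By (1.1), $L^\top PL\preceq P-I\preceq(1-1/p)P$, and so
$$P\succeq I+K^\top K,\qquad \|P^{1/2}L\|\le\sqrt p,\qquad \|P^{1/2}LP^{-1/2}\|\le1-\tfrac1{2p}.\tag{1.3}$$

**Lemma 1.1.** *If $y_1=0$ and $y_{t+1}=Ly_t+f_t$, then $\|[y_1\cdots y_{n+1}]\|_\circ\le\gamma\|[f_1\cdots f_n]\|_\circ$.*

*Proof.* The first matrix is the sum over $j\ge0$ of $L^j$ times a shifted, truncated copy of the second. By (1.3), $\sum_j\|L^j\|\le\sqrt p\sum_j(1-\frac1{2p})^j=\gamma$. ∎

**Standard tools.** We use four general facts.

* **(F1)** A standard Gaussian $a\times b$ matrix $W$ satisfies $\mathbb P(\|W\|>\sqrt a+\sqrt b+r)\le e^{-r^2/2}$ (Davidson and Szarek, 2001).
* **(F2)** The unit sphere in $\mathbb R^n$ has an $r$-net of size at most $(1+2/r)^n$ (Vershynin, 2018).
* **(F3)** Densities $f,g$ satisfy $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f,g)$ (Tsybakov, 2009).
* **(F4)** Let $z_t$ be predictable vectors, let $\xi_t$ be adapted and conditionally $\mathcal N(0,1)$, and put $\Lambda=\sum_{t\le n}z_tz_t^\top$. With probability at least $1-\eta$, we have $\|\sum_{t\le n}\xi_tz_t\|^2_{(I+\Lambda)^{-1}}\le\log\det(I+\Lambda)+2\log(1/\eta)$ (Abbasi-Yadkori et al., 2011).

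## 2 Main Results

### 2.1 Lower Bound

The local minimax regret at $(A,B)$ is
$$\mathcal R_T(\epsilon)=\inf_{\text{learners}}\ \sup\big\{\mathbb E_{A',B'}\mathrm{Regret}_T:\ \|A'-A\|_F^2\vee\|B'-B\|_F^2\le\epsilon\big\},$$
where the supremum runs over stabilizable systems.

**Theorem 1.** *Let $1\le m\le d_x$, suppose $\nu_m:=\sigma_m(L)/h>0$, and put $\epsilon_T=\sqrt{d_u^2m/T}$. If $T\ge\max(64p^4d_u^2m,\ d_x)$, then*
$$\mathcal R_T(\epsilon_T)\ \ge\ \frac{h\nu_m^2}{64p^2}\sqrt{d_u^2mT}-3p^2d_x .$$
*If also $T\ge384^2p^8d_x^2/(\nu_m^4d_u^2m)$, then*
$$\mathcal R_T(\epsilon_T)\ \ge\ \frac{\nu_m^2}{128p^2}\sqrt{d_u^2mT}.$$

SF obtain $\mathcal R_T(\epsilon_T)\gtrsim(1\wedge\nu_m^2)p^{-2}\sqrt{d_u^2mT}$ provided that
$$T\ge c_1p^{c_2}\max\Big\{d_u^2m,\ \frac{d_x^2\Psi^4(1\vee\nu_m^{-4})}{d_u^2m},\ d_x\log(1+d_xp)\Big\}$$
for universal constants $c_1,c_2$. Theorem 1 implies this with $c_1=384^2$ and $c_2=8$.

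### 2.2 Upper Bound

The learner is given a stabilizing gain $K_0$. Put $\mathcal P_0=J_\Theta[K_0]/d_x$.

**Theorem 2.** *Let $T\ge2$ and $\delta\in(0,1/T)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T\ \lesssim\ \sqrt{d_u^2d_xT\,\Psi^2p^{11}\log\tfrac1\delta}\ +\ d^2\mathcal P_0\Psi^4p^{10}(1+\|K_0\|^2)\log\tfrac{d\Psi\mathcal P_0}{\delta}\log\tfrac1\delta .$$

The first term is the one stated by SF. The second is smaller than theirs by the factor $\max(1,d_u/d_x)\Psi^2p\log(1/\delta)$.

### 2.3 Consequences for Strongly Stable Systems

Suppose that $Q=I$, $\|B\|\le1$, and $\|A^j\|\le\kappa(1-a)^j$ for all $j\ge0$, where $a\in(0,1)$. Taking $K_0=0$ gives $p,\mathcal P_0\le\kappa^2/a$. Suppose also that $d_u\le d_x/2$. Since $L$ agrees with $A$ on $\ker K$, we have $\sigma_m(L)\ge\sigma_{\min}(A)$ for $m=d_x-d_u\ge d_x/2$. For large $T$, the two theorems therefore match up to logarithms and powers of $\kappa^2/a$ and $\sigma_{\min}(A)$.

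## 3 Perturbation Bounds via an Exact Identity

Primes denote the quantities attached to a second system $\Theta'=[A'\ B']$.

**Theorem 3.** *Let $\Delta=\Theta'-\Theta$ satisfy $\|\Delta\|\le1/(30p^{3/2})$. Then $\Theta'$ is stabilizable, and:*

1. $|\sqrt{p/p'}-1|\le2p^{3/2}\|\Delta\|$.
2. $\|H^{1/2}(K'-K)\|_\circ\le7p^2\|\Delta\|_\circ$.
3. *If $\|\Delta\|\le1/(30p^2)$, then $J_\Theta[K']-J_\Theta^\star\le53p^6\|\Delta\|_F^2$.*

This contains Theorem 3 of SF, which needs an error of order $p^{-5}$ and has $p^8$ in place of $p^6$.

*Proof.* Let $Z=\begin{bmatrix}I\\K\end{bmatrix}$, so that $\|ZP^{-1/2}\|\le1$ by (1.3). The gain $K$ stabilizes $\Theta'$, because $A'+B'K=L+\Delta Z$ and
$$\|P^{1/2}(L+\Delta Z)P^{-1/2}\|\le1-\tfrac1{2p}+\sqrt p\,\|\Delta\|<1 .$$

*Part 1.* From $P=Q+L^\top PA$, $L^\top PB=-K^\top$, and their primed versions,
$$P=Q+K^\top K'+L^\top P(A+BK'),\qquad P'=Q+K^\top K'+(A'+B'K)^\top P'L' .$$
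Subtract, using $A+BK'=L'-\Delta Z'$:
$$P'-P=L^\top(P'-P)L'+(\Delta Z)^\top P'L'+L^\top P\Delta Z' .\tag{3.1}$$
Multiply by $P^{-1/2}$ on the left and $P'^{-1/2}$ on the right, and put $Y=P^{-1/2}(P'-P)P'^{-1/2}$. Applying (1.3) to both systems gives
$$\|Y\|_\circ\le(1-\tfrac1{2p})\|Y\|_\circ+(\sqrt p+\sqrt{p'})\|\Delta\|_\circ,\qquad\text{so}\qquad\|Y\|_\circ\le2p(\sqrt p+\sqrt{p'})\|\Delta\|_\circ .$$
Now $|p'-p|\le\|P'-P\|\le\sqrt{pp'}\,\|Y\|$. Dividing by $\sqrt{p'}(\sqrt p+\sqrt{p'})$ proves Part 1. In particular, $\sqrt{p'}\le\frac{15}{14}\sqrt p$.

*Part 2.* Since $K'=-B'^\top P'L'$,
$$H(K'-K)=K'+B^\top P(A+BK')=-(B'-B)^\top P'L'-B^\top(P'-P)L'-B^\top P\Delta Z' .$$
Multiply by $H^{-1/2}$, and use $\|H^{-1/2}\|\le1$, $\|H^{-1/2}B^\top P^{1/2}\|\le1$ and (1.3). For $D=H^{1/2}(K'-K)$ this gives
$$\|D\|_\circ\le p'\|\Delta\|_\circ+\sqrt{p'}\|Y\|_\circ+\sqrt{pp'}\|\Delta\|_\circ\le3p\sqrt{p'}(\sqrt p+\sqrt{p'})\|\Delta\|_\circ\le7p^2\|\Delta\|_\circ .$$

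*Part 3.* Here $\|D\|\le1/4$. With $F=A+BK'$, identity (1.2) gives $F^\top PF\preceq P-\frac{15}{16}I\preceq(1-\frac{15}{16p})P$. Hence the stationary covariance $\Sigma=\sum_jF^j(F^j)^\top$ has norm at most $\frac{16}{15}p^2$. Taking stationary expectations in (1.2),
$$J_\Theta[K']-\operatorname{tr}P=\operatorname{tr}(D\Sigma D^\top)\le53p^6\|\Delta\|_F^2 .\qquad∎$$

## 4 Proof of Lower Bound (Theorem 1)

### 4.1 Alternative Instances

Following SF, consider the systems $(A_\Delta,B_\Delta)=(A-\Delta K,\ B+\Delta)$, where now $\Delta\in\mathbb R^{d_x\times d_u}$. In terms of $v_t=u_t-Kx_t$, their dynamics are
$$x_{t+1}=Lx_t+B_\Delta v_t+w_t .$$
Thus $K$ stabilizes all of them, at average cost $\operatorname{tr}P$. Expanding the squares and using (1.1) gives the identity on which the proof rests:
$$c(x,Kx+v)+\|Lx+B_\Delta v\|_P^2-\|x\|_P^2=\|v\|^2+\|B_\Delta v\|_P^2+2v^\top Gx,\qquad G:=\Delta^\top PL .\tag{4.1}$$
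Only the last term can be negative, and exploiting it requires information about $\Delta$.

Let $s_j,a_j,b_j$, for $j\le m$, be the top singular values and vectors of $PL$, so that $a_j^\top PL=s_jb_j^\top$. Since $P\succeq I$, we have $s_j\ge\sigma_m(L)$. Draw $S$ uniformly from $\{\pm1\}^{m\times d_u}$, denote its rows by $S_j$, and set
$$\eta=\frac1{32p^2\sqrt{mT}},\qquad\mu=\sqrt\eta\,\sigma_m(L),\qquad\Delta=\mu\sum_{j\le m}s_j^{-1}a_jS_j .$$
Then
$$G=\mu S^\top[b_1\cdots b_m]^\top,\qquad\|G\|_F^2=\mu^2md_u,\qquad\|\Delta\|_F^2\le\eta md_u=\frac{\epsilon_T}{32p^2}\le\frac1{256p^4}.\tag{4.2}$$
The last step uses $T\ge64p^4d_u^2m$. Since $\|K\|^2\le p$, all these systems lie in the neighborhood defining $\mathcal R_T(\epsilon_T)$.

### 4.2 An Informed Controller Beats the Nominal One

**Lemma 4.1.** *For every $S$, the optimal average cost of $(A_\Delta,B_\Delta)$ is at most $\operatorname{tr}P-\mu^2md_u/(2h)$.*

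*Proof.* Since $2p\|\Delta\|^2\le1$, we have $\|v\|^2+\|B_\Delta v\|_P^2\le2\|v\|^2+2\|Bv\|_P^2\le2h\|v\|^2$. Under the feedback $v=-Gx/(2h)$, the right side of (4.1) is therefore at most $-\|Gx\|^2/(2h)$. In particular $\|x\|_P^2$ is a strict Lyapunov function, so this feedback is stabilizing. Take stationary expectations in (4.1), and use that the state covariance dominates $I$. ∎

### 4.3 No Learner Beats the Nominal Controller

Fix a learner, and let $\mathbb E$ also average over $S$. We may assume that the expected total cost is finite.

**Lemma 4.2.** $\ \mathbb E\sum_{t\le T}c(x_t,u_t)\ge T\operatorname{tr}P-3p^2d_x$.

*Proof.* **Step 1: telescoping.** Let $n$ be the last $t\le T$ with $\mathbb E\|x_t\|^2\le\operatorname{tr}P$. This deterministic time exists because $x_1=0$. Each later round has expected cost at least $\operatorname{tr}P$, and $\mathbb E\|x_n\|_P^2\le p\operatorname{tr}P$. Sum (4.1) over $t<n$, using $\mathbb E\|x_{t+1}\|_P^2=\mathbb E\|Lx_t+B_\Delta v_t\|_P^2+\operatorname{tr}P$. This gives
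$$\mathbb E\sum_{t\le T}c(x_t,u_t)\ge(T-1-p)\operatorname{tr}P+V+2U,$$
where
$$V=\mathbb E\sum_{t<n}\big(\|v_t\|^2+\|B_\Delta v_t\|^2\big),\qquad U=\mathbb E\sum_{t<n}v_t^\top Gx_t .$$
Since $\operatorname{tr}P\le pd_x$, it suffices to prove $2|U|\le V+1$.

**Step 2: what the learner knows.** Let the *data* be the learner's random seed together with $x_1,\dots,x_n$, and put $\bar S=\mathbb E[S\mid\text{data}]$. Condition on all signs except $S_{ji}$, and let $f_\pm$ be the two resulting densities of the data. The posterior mean of $S_{ji}$ is then $(f_+-f_-)/(f_++f_-)$. By (F3), its second moment is
$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\tfrac12\mathrm{KL}(f_+,f_-)+\tfrac12\mathrm{KL}(f_-,f_+).$$
Flipping $S_{ji}$ moves the conditional mean of $x_{t+1}$ by a vector of squared length at most $4\eta v_{t,i}^2$. By the chain rule for KL, the right side averages to at most $2\eta\,\mathbb E\sum_{t<n}v_{t,i}^2$. By Jensen's inequality, this also bounds $\mathbb E\bar S_{ji}^2$. Summing over $i$ and $j$,
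$$\mathbb E\|\bar S\|_F^2\le2m\eta V.\tag{4.3}$$

**Step 3: what that knowledge is worth.** Let $X=[x_1\cdots x_n]$. The data determine every $v_t$ and $x_t$ in $U$, so we may replace $S$ by $\bar S$ there. Cauchy–Schwarz then gives
$$|U|\le\mu\sqrt V\,\big(\mathbb E\,\|\bar S\|_F^2\|X\|^2\big)^{1/2}.$$
Let $W=[w_1\cdots w_T]$. By Lemma 1.1, $\|X\|\le\gamma(2\sqrt T+\zeta)$, where
$$\zeta=(\|W\|-2\sqrt T)_++\Big(\sum_{t<n}\|B_\Delta v_t\|^2\Big)^{1/2}.$$
By (F1) and $T\ge d_x$, we have $(\mathbb E\zeta^2)^{1/2}\le\sqrt2+\sqrt V$. Apply (4.3) to the term $2\sqrt T$, and the bound $\|\bar S\|_F^2\le md_u$ to the term $\zeta$. Since $\sigma_m(L)\le\sqrt p$ gives $\mu\gamma\le2p^2\sqrt\eta$, we obtain
$$2|U|\le8\sqrt2\,p^2\eta\sqrt{mT}\;V+4p^2\sqrt{\eta md_u}\,\big(\sqrt{2V}+V\big).$$
The first coefficient equals $\sqrt2/4$, and the second is at most $1/4$ by (4.2). As $\sqrt{2V}\le V+\frac12$, it follows that $2|U|\le V+1$. ∎

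### 4.4 Completing the Proof

By Lemmas 4.1 and 4.2, the expected regret averaged over $S$ is at least
$$\frac{T\mu^2md_u}{2h}-3p^2d_x=\frac{\sigma_m(L)^2}{64hp^2}\sqrt{d_u^2mT}-3p^2d_x .$$
Some $S$ attains at least this average, which proves the first claim. The second follows from $h\ge1$ and the additional condition on $T$. ∎

## 5 Algorithm and Proof of Upper Bound (Theorem 2)

Epoch $k\ge0$ consists of the rounds $\tau_k\le t<2\tau_k$, where $\tau_k=2^k$. Write $z_t=(x_t,u_t)$.

> **Algorithm 1** (certainty equivalence with continual exploration, after SF).
>
> In epoch $k$, play $u_t=\hat K_kx_t+\sigma_kg_t$, with independent $g_t\sim\mathcal N(0,I)$. Begin in the *warm-up*, where $(\hat K_k,\sigma_k)=(K_0,1)$. At the start of each epoch $k\ge2$:
>
> 1. **Estimate.** With sums over epoch $k-1$, set $\Lambda_k=\sum z_tz_t^\top$ and $\hat\Theta_k=[\hat A_k\ \hat B_k]=(\sum x_{t+1}z_t^\top)\Lambda_k^\dagger$. If $\Lambda_k\succeq I$, set
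> $$\beta_k=6\Big(d\log5+\log\frac{4k^2\det(3\Lambda_k)}\delta\Big),\qquad\rho_k=\sqrt{\beta_k/\lambda_{\min}(\Lambda_k)} .$$
> 2. **Test.** End the warm-up at the first epoch $k=s$ for which $\Lambda_s\succeq I$, $\hat\Theta_s$ is stabilizable, and $\rho_s\le1/(162\hat p^5)$. Here $\hat p$ is the norm of the Riccati solution of $\hat\Theta_s$. Put $\hat\Psi=\max(1,\|\hat B_s\|)$, and fix
> $$\mathcal B=\{[A'\ B']:\|A'-\hat A_s\|\vee\|B'-\hat B_s\|\le\rho_s\},\qquad\alpha=\hat p^{9/2}\,\hat\Psi^{-1}\sqrt{d_x\log(\hat p/\delta)} .$$
> 3. **Control.** If the warm-up has ended, let $\hat K_k$ be the optimal gain for the Frobenius projection of $\hat\Theta_k$ onto $\mathcal B$, and let $\sigma_k^2=\min(1,\alpha/\sqrt{\tau_k})$.

Every member of $\mathcal B$ is stabilizable by Theorem 3, so Step 3 is well defined. We have made three repairs to the pseudocode of SF.

* We specify the inputs in rounds 2 and 3 and in epoch $s$.
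* We give $\mathcal B$ radius $\rho_s$, where SF print $\rho_s^2$.
* We divide by $\hat\Psi$ in $\alpha$, where SF multiply by it.

The last repair matters for the stated dependence on $\Psi$, because the injected noise costs $\sigma_k^2\operatorname{tr}H$ per round and $\operatorname{tr}H\ge\Psi^2$. Our proof also covers the printed value of $\alpha$ (Remark 5.4).

**Preliminaries.** Put
$$\lambda=\log(1/\delta),\qquad\ell=\log(d\Psi\mathcal P_0/\delta),\qquad D_k=H^{1/2}(\hat K_k-K),$$
$$v_t=u_t-Kx_t,\qquad\mathcal V=\sum_{t\le T}\|v_t\|_H^2 .$$
We consider only epochs with $\tau_k\le T$, of which there are $O(\lambda)$. Note that $h\le2p\Psi^2$, $\lambda\ge\log2$ and $\ell\ge\max(1,\lambda)$. Since $J_\Theta[K_0]\ge\max(d_x,p,\|K_0\|^2)$, each of $T,d,\Psi,\mathcal P_0,p,\|K_0\|$ and $1/\delta$ is at most $e^\ell$.

### 5.1 Proof

We construct events $\mathcal E_1,\dots,\mathcal E_4$, each of probability at least $1-\delta/4$. The first ensures that all controllers used after the warm-up are close to $K$.

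**Lemma 5.1 (Safety).** *On an event $\mathcal E_1$,*
$$\|(\hat\Theta_k-\Theta)\Lambda_k^{1/2}\|^2\le\beta_k\quad\text{whenever }\Lambda_k\succeq I.\tag{5.1}$$
*On this event, if the warm-up ends, then $\hat p\asymp p$, $\hat\Psi\asymp\Psi$, and for all $k\ge s$,*
$$\|D_k\|\le\frac1{2\gamma},\qquad\|\hat K_k\|\le2\sqrt p,\qquad\|D_k\|_F\le7p^2\|\hat\Theta_k-\Theta\|_F .$$

*Proof.* If $\Lambda_k\succeq I$, then $E:=(\hat\Theta_k-\Theta)\Lambda_k^{1/2}=(\sum w_tz_t^\top)\Lambda_k^{-1/2}$ and $\Lambda_k^{-1}\preceq2(I+\Lambda_k)^{-1}$. Take a $\frac12$-net of the unit sphere in $\mathbb R^{d_x}$. Some net point $a$ has inner product at least $7/8$ with the top left singular vector of $E$, so $\|E\|\le\frac87\|E^\top a\|$. Apply (F4) to each net point, with $\xi_t=a^\top w_t$ and failure probability $\delta/(4k^25^d)$. Since $2(8/7)^2\le3$, a union bound over $a$ and $k\ge2$ gives (5.1).

At the end of the warm-up, (5.1) gives $\|\hat\Theta_s-\Theta\|\le\rho_s$. Hence $\Theta\in\mathcal B$ and $\hat\Psi\asymp\Psi$. Theorem 3, centered at $\hat\Theta_s$, gives $|\sqrt{\hat p/p}-1|\le1/81$. Every member of $\mathcal B$ is therefore within $3\rho_s\le1/(30p^5)$ of $\Theta$ in operator norm. The remaining claims follow from Theorem 3 centered at $\Theta$, because projecting onto the convex set $\mathcal B$ cannot increase the Frobenius distance to $\Theta$. ∎

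Next we compare the learner with the optimal controller driven by the same noise. Let $T_0$ be the number of warm-up rounds among the first $T$.

**Lemma 5.2 (Comparison).** *There is an event $\mathcal E_2$ such that, on $\mathcal E_1\cap\mathcal E_2$,*
$$\mathcal V\lesssim T_0\,d\mathcal P_0\Psi^2\lambda+\sum_{k\ge s}(\tau_k+d\ell)\big(p^3\|D_k\|_F^2+hd_u\sigma_k^2\big),\tag{5.2}$$
$$\sum_{t\le T}\big(\|x_{t+1}\|^2+\|w_t\|^2+\|g_t\|^2\big)\lesssim p^3\big(\mathcal V+dT+d^2\ell\big).\tag{5.3}$$

*Proof.* Let $\mathcal E_2$ be the event that both of the following hold.

* (a) For all $n\le T$, the matrix with columns $(w_t,g_t)_{t\le n}$ has squared operator norm $\lesssim n+d\ell$.
* (b) Every warm-up round $t\le T$ has $\|v_t\|_H^2\lesssim d\mathcal P_0\Psi^2\lambda$.

By (F1) and a union bound, (a) fails with probability at most $\delta/8$.

For (b), consider the trajectory that never leaves the warm-up. It is driven by noise of covariance $I+BB^\top\preceq2\Psi^2I$, so its stationary cost is at most $J:=2\Psi^2J_\Theta[K_0]+d_u\le2d\mathcal P_0\Psi^2$. By (1.2), the stationary mean of $\|v\|_H^2$ is at most $J$. Starting from zero only decreases the covariance. Since $v_t$ is centered Gaussian, diagonalizing and applying Jensen's inequality gives $\mathbb E\exp(\|v_t\|_H^2/(4J))\le\sqrt2$. By Markov's inequality and a union bound, (b) fails with probability at most $\delta/8$.

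Now write $x_t=\bar x_t+\tilde x_t$, where both parts start at zero and
$$\bar x_{t+1}=L\bar x_t+w_t,\qquad\tilde x_{t+1}=L\tilde x_t+Bv_t .$$
Lemma 1.1 and $B^\top B\preceq H$ give $\sum_{t\le T+1}\|\tilde x_t\|^2\le\gamma^2\mathcal V$. Lemma 1.1 and (a) give $\|[\bar x_1\cdots\bar x_{n+1}]\|^2\lesssim p^3(n+d\ell)$ for $n\le T$. Together with (a), these imply (5.3).

In an epoch $k\ge s$ we have $H^{1/2}v_t=q_t+D_k\tilde x_t$, where $q_t=D_k\bar x_t+\sigma_kH^{1/2}g_t$. During the warm-up, put $q_t=H^{1/2}v_t$. Since $\|D_k\|\le1/(2\gamma)$, the triangle inequality gives
$$\sqrt{\mathcal V}\le\Big(\sum_{t\le T}\|q_t\|^2\Big)^{1/2}+\tfrac12\sqrt{\mathcal V},\qquad\text{so}\qquad\mathcal V\le4\sum_{t\le T}\|q_t\|^2 .$$
Bound the warm-up terms by (b). In each later epoch, apply $\|MX\|_F\le\|M\|_F\|X\|$ to both parts of $q_t$, with $\|H^{1/2}\|_F^2\le hd_u$. This proves (5.2). ∎

It remains to bound $T_0$ and the estimation error. For a sufficiently large universal constant $C_1$, let
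$$N=C_1\,d\ell\,p^{10}\Psi^2(1+\|K_0\|^2).$$

**Lemma 5.3 (Estimation).** *There is an event $\mathcal E_3$ such that, on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, we have $T_0\le4N$ and*
$$\tau_k\|\hat\Theta_k-\Theta\|_F^2\lesssim p\ell\big(d^2+d_xd_u\sqrt{\tau_k}/\alpha\big)\qquad\text{whenever }8N\le\tau_k\le T .$$

*Proof.* The implied constants in this proof do not depend on $C_1$.

**Excitation.** Put $y_t=(x_t,g_t)$. Insert the crude bounds $T_0\le T$, $p^3\|D_k\|_F^2\le d_u$ and $\sigma_k\le1$ into Lemma 5.2. This shows that, on $\mathcal E_1\cap\mathcal E_2$, we have $\sum_{t\le T}\|y_t\|^2\le M:=e^{C_0\ell}$ for a universal constant $C_0>0$.

Fix $k$ with $\tau:=\tau_{k-1}\ge N$ and $\tau_k\le T$, and let $\Gamma=\sum y_ty_t^\top$ over epoch $k-1$. Given all noise preceding $(w_{t-1},g_t)$, the vector $y_t$ is Gaussian with identity covariance. For a unit vector $a$, the conditional mean of $e^{-(a^\top y_t)^2/2}$ is therefore at most $2^{-1/2}$. Hence
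$$\mathbb P(a^\top\Gamma a\le\tau/4)\le e^{\tau/8}2^{-\tau/2}\le e^{-\tau/5}.$$
Let $\mathcal E_3$ be the event that $a^\top\Gamma a>\tau/4$ for all such $k$ and all $a$ in a $1/(4\sqrt M)$-net. The net has $e^{O(d\ell)}$ points, so $\mathcal E_3$ has the required probability when $C_1$ is large. On the three events, every unit vector $a$ satisfies $\|\Gamma^{1/2}a\|\ge\sqrt\tau/2-1/4$. Thus $\Gamma\succeq(\tau/16)I$.

**Change of variables.** Abbreviate $\hat K=\hat K_{k-1}$ and $\sigma=\sigma_{k-1}$. Throughout epoch $k-1$,
$$z_t=Ry_t,\qquad R=\begin{bmatrix}I&0\\\hat K&\sigma I\end{bmatrix},\qquad\|R^{-1}\|^2\le\frac{2(1+\|\hat K\|^2)}{\sigma^2}.$$
Consequently,
$$\Lambda_k\succeq\frac\tau{16}RR^\top\succeq\frac{\tau\sigma^2}{32(1+\|\hat K\|^2)}I\succeq I.\tag{5.4}$$
In the warm-up, the last step follows from $\tau\ge N$. Afterwards it follows from $\|\hat K\|^2\le4p$ and $\tau\sigma^2\ge\min(N,\alpha\sqrt N)\gtrsim\sqrt{C_1}\,p$, where we used $\alpha\gtrsim1/\Psi$.

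Also $\|\Lambda_k\|\le\|R\|^2M\le e^{O(\ell)}$, so $\beta_k\lesssim d\ell$. Write $\hat\Theta_k-\Theta=[\Delta_A\ \Delta_B]$. By (5.1) and (5.4),
$$\big\|[\,\Delta_A+\Delta_B\hat K\quad\sigma\Delta_B\,]\big\|^2=\|(\hat\Theta_k-\Theta)R\|^2\lesssim d\ell/\tau .\tag{5.5}$$

**Length of the warm-up.** We may assume $T\ge4N$. The first $k$ with $\tau_{k-1}\ge N$ has $\tau_k<4N$. If epoch $k-1$ belongs to the warm-up, then (5.1) and (5.4) give
$$\|\hat\Theta_k-\Theta\|^2\le\rho_k^2\lesssim1/(C_1p^{10}).$$
For large $C_1$, Theorem 3 shows that $\hat\Theta_k$ is stabilizable, with a Riccati solution of norm at most $2p$. The test therefore passes, and $\tau_s<4N$.

**Frobenius error.** If $\tau_k\ge8N$, then $k-1\ge s$. Thus $\|\hat K\|^2\le4p$ and $\sigma^{-2}\le1+\sqrt{\tau_k}/\alpha$. The two blocks in (5.5) have ranks at most $d_x$ and $\min(d_x,d_u)$, so
$$\|\hat\Theta_k-\Theta\|_F^2\lesssim\|\Delta_A+\Delta_B\hat K\|_F^2+p\|\Delta_B\|_F^2\lesssim\frac{d\ell}\tau\Big(d_x+\frac{p\min(d_x,d_u)}{\sigma^2}\Big).$$
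The claim follows from $d\min(d_x,d_u)\le2d_xd_u$. ∎

**Proof of Theorem 2.** Put $\Xi=Nd\mathcal P_0\Psi^2\lambda$. Up to a constant, this is the second term of the theorem.

Substitute Lemma 5.3 into (5.2). For $\tau_k<8N$ use $p^3\|D_k\|_F^2\le d_u$, and otherwise use $\|D_k\|_F\le7p^2\|\hat\Theta_k-\Theta\|_F$. There are $O(\lambda)$ epochs and $\sum_k\sqrt{\tau_k}\lesssim\sqrt T$, so
$$\mathcal V\lesssim\Xi+d_u\sqrt T\Big(p\Psi^2\alpha+\frac{p^8d_x\ell}\alpha\Big).\tag{5.6}$$

To pass from $\mathcal V$ to regret, let $m_t=Ax_t+Bu_t=x_{t+1}-w_t$. Telescoping (1.2) gives
$$\mathrm{Regret}_T\le\mathcal V+\sum_{t\le T}\chi_t,\qquad\chi_t=2w_t^\top Pm_t+w_t^\top Pw_t-\operatorname{tr}P .$$
For a scalar $w\sim\mathcal N(0,1)$, a real $b$ and $0\le a\le1/4$, Gaussian integration gives
$$\mathbb E\,e^{a(2bw+w^2-1)}=\frac{e^{-a}}{\sqrt{1-2a}}\exp\Big(\frac{2a^2b^2}{1-2a}\Big)\le e^{4a^2(b^2+1)}.$$
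Apply this in an eigenbasis of $P$. For fixed $0<\theta\le1/(4p)$, the process
$$\exp\sum_{t\le n}\big(\theta\chi_t-4\theta^2p^2(\|m_t\|^2+d_x)\big)$$
is then a supermartingale. Let $\mathcal E_4$ be the event that its value at $n=T$ is at most $4/\delta$. On all four events, (5.3) gives
$$\sum_{t\le T}\chi_t\lesssim\theta p^5(\mathcal V+dT+d^2\ell)+\lambda/\theta .$$
Choose $1/\theta=4p^5+\sqrt{p^5dT/\lambda}$. Together with (5.6), this yields
$$\mathrm{Regret}_T\lesssim\Xi+\sqrt{p^5dT\lambda}+d_u\sqrt T\Big(p\Psi^2\alpha+\frac{p^8d_x\ell}\alpha\Big).\tag{5.7}$$

Finally, insert the value of $\alpha$. We have $\hat p\asymp p$, $\hat\Psi\asymp\Psi$, $\lambda\le\log(\hat p/\delta)\lesssim\ell$ and $d\le2d_u^2d_x$. Hence
$$\mathrm{Regret}_T\lesssim\Xi+\Psi p^{11/2}\sqrt{d_u^2d_xT}\cdot\frac\ell{\sqrt\lambda}.$$
If $T\ge d\Psi\mathcal P_0$, then $\ell\le2\lambda$, and this is the stated bound. Otherwise $\sqrt{d_u^2d_xT}\le d^2\sqrt{\Psi\mathcal P_0}$, and the last term is $O(\Xi)$. ∎

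**Remark 5.4 (Other noise levels).** The derivation of (5.7) used only $\alpha\gtrsim1/\Psi$. With the value of $\alpha$ printed in SF, it gives Theorem 2 with $\Psi^6$ in place of $\Psi^2$ under the square root. Substituting that value into their own regret decomposition gives the same power. Replacing $\hat p^{9/2}$ by $\hat p^{7/2}$ in $\alpha$ improves $p^{11}$ to $p^9$.

## 6 Conclusion

The optimal regret for online LQR follows from completing the square, one exact perturbation identity, and standard Gaussian estimates. Neither direction needs a derivative of the Riccati solution. The two bounds still differ by powers of $\|P\|$, and this paper does not determine the correct power.
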